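# Removable obstacles for the weak maximum principle with mixed constraints

Claude

*Autonomous unpublished manuscript*

*Keywords:* Optimal control; Mixed constraints; Maximum principle; Nonclosed control sets; Differential inclusions

## 1. Introduction

In Pontryagin's maximum principle the control set is arbitrary. When mixed constraints are present, this freedom is usually given up for the components of the control in which the constraints are regular. We ask how much of it can be kept. Consider

$$
\text{(P)}\quad\left\{\begin{array}{ll}
\text{Minimize } l(x(0),x(1)) \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t),v(t)) & \text{for a.a. } t\in[0,1],\\
0=b(t,x(t),u(t),v(t)) & \text{for a.a. } t\in[0,1],\\
0\ge g(t,x(t),u(t),v(t)) & \text{for a.a. } t\in[0,1],\\
(u(t),v(t))\in U(t)\times V(t) & \text{for a.a. } t\in[0,1],\\
(x(0),x(1))\in C,
\end{array}\right.
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^k$, $v\in\mathbb R^{k_v}$, and $b$, $g$ take values in $\mathbb R^m$, $\mathbb R^{m_g}$.

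**Definition 1.1.** A *process* of (P) consists of an absolutely continuous $x$ and measurable $u,v$ satisfying the constraints. A process $(\bar x,\bar u,\bar v)$ is a *weak local minimizer* if no process in some $L^\infty$ neighborhood of it has lower cost.

De Pinho and Ilchmann [1] proved a weak maximum principle for (P) with Lipschitz dynamics. Following Páles and Zeidan [2], they require uniformly full rank of

$$
\Upsilon(t)=\begin{bmatrix}\bar b_u(t)&0\\ \bar g_u(t)&\operatorname{diag}(-\bar g(t))\end{bmatrix},\tag{1.1}
$$

where bars denote evaluation along the minimizer. They also assume $U(t)=\mathbb R^k$, and point this out as a restriction.

Later results admit other control sets by changing the regularity hypothesis. Clarke and de Pinho [3] and Li and Ye [4] treat closed sets $U$ under qualifications that involve the normal cone to $U$. See [5] for a recent asymptotic qualification, and [6] for the measure multipliers that appear without regularity.

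Here the rank condition on (1.1) is left unchanged, and we ask which obstacles can be cut out of $\mathbb R^k$ without invalidating the principle. The answer depends on the following property.

**Definition 1.2.** A set $U\subset\mathbb R^k$ is *$m$-blocking* in an open set $O$ if it meets every nonempty embedded $C^1$ submanifold of $O$ of codimension $m$, closed or not. We omit $O$ when $O=\mathbb R^k$.

First, for every nonempty $U$ that is not $m$-blocking, where $1\le m\le k$, we construct a problem that satisfies the rank condition and has no multipliers. Among closed sets, therefore, the restriction in [1] cannot be relaxed at all.

Secondly, we prove that this is the only obstruction in two cases: for Borel sets when the dynamics are continuously differentiable, and for $G_\delta$ sets when they are Lipschitz. In both cases $l$ is only Lipschitz, $C$ and $V(t)$ are arbitrary closed sets, and the data are measurable in $t$. We do not know whether the same holds for general Borel sets with Lipschitz dynamics.

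The difficulty is to produce comparison processes. Once the mixed constraints are eliminated, the condition $u\in U$ gives a differential inclusion whose dependence on the state is merely Borel. The existence theorems for nonconvex inclusions known to us, such as those in [7,8], assume some semicontinuity in the state. Lemma 4.1 dispenses with it when the admissible controls are dense in those of a $C^1$ system, and it meets transversal endpoint constraints exactly.

Several ingredients are borrowed. The use of maximal rank goes back to Krener [9], and that of relaxed controls and normality to Warga [10]. The iteration is a form of convex integration [11], and the category argument for $G_\delta$ sets is in the spirit of [12]. What we add is an iteration through the density points of Lusin sets on invariant manifolds, which takes the place of continuity.

## 2. Preliminaries

We write $B$ for the open unit ball, $d_A$ for the distance to $A$, and co, aff, ri for the convex hull, affine hull and relative interior. The limiting normal cone and subdifferential are $N_A$ and $\partial$, so that $\operatorname{co}\partial$ is Clarke's generalized gradient. The product of the Lebesgue and Borel $\sigma$-algebras is $\mathcal L\times\mathcal B$. Measurable choices are made by Aumann's selection theorem [13], which requires a measurable graph but not closed values.

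The hypotheses refer to a process $(\bar x,\bar u,\bar v)$ and a number $\varepsilon>0$. Put $T_\varepsilon(t)=(\bar x(t),\bar u(t),\bar v(t))+\varepsilon B$.

- **(H1)** $f$ is measurable in $t$, and $f(t,\cdot)$ is Lipschitz on $T_\varepsilon(t)$ with an integrable constant $k_f(t)$.
- **(H2)** $l$ is Lipschitz near $(\bar x(0),\bar x(1))$, and $C$ is closed.
- **(H3)** The graphs of $U$ and $V$ are $\mathcal L\times\mathcal B$ measurable, and $V(t)\cap(\bar v(t)+\varepsilon\bar B)$ is closed.

Note that $U(t)$ need not be closed.

**Proposition 2.1** (de Pinho and Vinter [14]; see also [1]). *Let $(\bar x,\bar v)$ be a weak local minimizer of (P) with $k=m=m_g=0$, and assume (H1)–(H3). Then there are $\lambda\ge0$ and $p\in W^{1,1}$, not both zero, and $\zeta\in L^1$ such that, almost everywhere,*

$$
\begin{gathered}
(-\dot p,\zeta)\in\operatorname{co}\partial_{x,v}\langle p,f(t,\bar x,\bar v)\rangle,\qquad \zeta\in\operatorname{co}N_{V(t)}(\bar v),\\
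(p(0),-p(1))\in N_C(\bar x(0),\bar x(1))+\lambda\partial l(\bar x(0),\bar x(1)).
\end{gathered}
$$

**Proposition 2.2** ([15, Chapters 6, 8 and 10]). *Let $\Phi$ be a $C^1$ map between Euclidean spaces, let $\Theta$ and $C$ be closed, and let $\theta\in S=\Theta\cap\Phi^{-1}(C)$. Suppose that no nonzero $\xi\in N_C(\Phi(\theta))$ satisfies $-D\Phi(\theta)^T\xi\in N_\Theta(\theta)$. Then*

$$N_S(\theta)\subset D\Phi(\theta)^TN_C(\Phi(\theta))+N_\Theta(\theta).$$

*If $\Theta$ is the whole space, every vector in $\ker D\Phi(\theta)$ is tangent to $S$ at $\theta$. If $l$ is Lipschitz and $\theta$ is a local minimizer of $l\circ\Phi$ on $S$, then $-D\Phi(\theta)^T\xi\in N_\Theta(\theta)$ for some $\xi\in\partial l(\Phi(\theta))+N_C(\Phi(\theta))$.*

We also use Nagumo's theorem [7]: a continuous vector field tangent to a locally closed set has, from each point of the set, an integral curve in the set.

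**Lemma 2.3.** *(i) Let $Q$ be the closed convex hull of a bounded sequence $(a_i)$ in $\mathbb R^n$. Then*

$$\operatorname{ri}Q=\Big\{\sum\sigma_ia_i:\ \sigma_i>0,\ \sum\sigma_i=1\Big\}\subset\operatorname{co}\{a_i\}.$$

*(ii) Let compact convex sets $Q_\nu$ converge to $Q$, with $\dim Q_\nu=\dim Q$. If $y_\nu\in\operatorname{aff}Q_\nu$ and $y_\nu\to y\in\operatorname{ri}Q$, then $y_\nu\in\operatorname{ri}Q_\nu$ for large $\nu$.*

**Proof.** (i) A convex set and its closure have the same relative interior, which gives the inclusion. A linear function maximized over $Q$ at a positive combination is constant on $Q$, so such combinations lie in $\operatorname{ri}Q$. Conversely, each $y\in\operatorname{ri}Q$ equals $(1-\delta)y'+\delta\sum2^{-i}a_i$ with $\delta>0$ small and $y'\in\operatorname{ri}Q$.

(ii) Take a simplex in $Q$ of dimension $\dim Q$ with $y$ in its relative interior, and approximate its vertices from $Q_\nu$. The barycentric coordinates of $y_\nu$ converge to those of $y$. $\square$

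Finally we recall *chattering* [10]. Let $\theta_j\ge0$ be measurable with $\sum_j\theta_j=1$. Let $j_\nu(t)$ be the least $j$ for which $\sum_{i\le j}\theta_i(t)$ exceeds the fractional part of $\nu t$. For measurable $a_j$ with a common integrable bound,

$$a_{j_\nu(\cdot)}(\cdot)\to\sum_j\theta_ja_j\quad\text{weakly in }L^1.\tag{2.1}$$

Suppose that $\dot x=\sum\theta_jF_j(t,x)$, where the $F_j$ have a common integrable bound and Lipschitz constant. By (2.1) and Gronwall's inequality, the solutions of $\dot y=F_{j_\nu(t)}(t,y)$ with the same initial value converge uniformly to $x$.

## 3. Main results

The hypotheses on the mixed constraints are those of [1, Theorem 3.2].

- **(H4)** $b$ and $g$ are measurable in $t$ and $C^1$ on $T_\varepsilon(t)$. Their derivatives have a modulus of continuity independent of $t$. The functions $\nabla\bar b$, $\nabla\bar g$ and $\bar g$ are essentially bounded.
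- **(H5)** $\det\Upsilon(t)\Upsilon(t)^T\ge K$ for some $K>0$ and almost all $t$.

Let $H=\langle p,f\rangle+\langle q,b\rangle+\langle r,g\rangle$. We say that *the weak maximum principle holds* if there are $\lambda\ge0$, $p\in W^{1,1}$ and integrable $q,r,\eta$ such that, almost everywhere,

- (i) $\lambda+\|p\|_\infty\ne0$,
- (ii) $(-\dot p(t),0,\eta(t))\in\operatorname{co}\partial_{x,u,v}H(t,\bar x(t),p(t),q(t),r(t),\bar u(t),\bar v(t))$,
- (iii) $\eta(t)\in\operatorname{co}N_{V(t)}(\bar v(t))$,
- (iv) $r(t)\le0$ and $\langle r(t),\bar g(t)\rangle=0$,
- (v) $(p(0),-p(1))\in N_C(\bar x(0),\bar x(1))+\lambda\partial l(\bar x(0),\bar x(1))$.

**Theorem 3.1** (Failure for sets that are not blocking). *Let $1\le m\le k$, and let $U\subset\mathbb R^k$ be nonempty and not $m$-blocking. There is a problem (P) with $U(t)\equiv U$, $n=1$, $m_g=k_v=0$, $f=0$, linear $l$ and free endpoints, and a weak local minimizer satisfying (H1), (H2), (H4) and (H5), for which no multipliers satisfy (i), (v) and $-\dot p=H_x$.*

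The failure thus cannot be repaired by putting a normal vector to $U$ in place of the zero in (ii).

**Theorem 3.2** (Weak Maximum Principle for blocking sets). *Let $(\bar x,\bar u,\bar v)$ be a weak local minimizer of (P) satisfying (H1)–(H5). Suppose that $U(t)$ is $m$-blocking in $\bar u(t)+\varepsilon B$ for almost all $t$, and that one of the following holds:*

- *(a) $f(t,\cdot)$ is $C^1$ on $T_\varepsilon(t)$ for almost all $t$;*
- *(b) $U(t)=\bigcap_{j\ge1}U_j(t)$, where each $U_j$ has open values and an $\mathcal L\times\mathcal B$ measurable graph.*

*Then the weak maximum principle holds, with $|(q(t),r(t))|\le Mk_f(t)|p(t)|$ for some constant $M$.*

Both theorems are proved in Section 4. Together they give the following characterization.

**Corollary 3.3.** *Let $1\le m\le k$ and let $U\subset\mathbb R^k$ be a nonempty Borel set. Consider all weak local minimizers satisfying (H1)–(H5), in all problems with $U(t)\equiv U$, $m$ equality constraints and $C^1$ dynamics. The weak maximum principle holds for all of them if and only if $U$ is $m$-blocking. If $U$ is a $G_\delta$ set, the same equivalence holds for Lipschitz dynamics.*

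**Remark 3.4.** Let $1\le m<k$.

(a) Blocking sets are dense, so the only closed one is $\mathbb R^k$. The number of inequality constraints plays no part in the criterion.

(b) For $C^1$ dynamics, any Borel set of zero $(k-m)$-dimensional Hausdorff measure may be removed from $\mathbb R^k$. A single flat $(k-m)$-dimensional disc, however small, may not.

(c) Any totally disconnected compact set may be removed, even if it has positive Lebesgue measure and the dynamics are only Lipschitz.

(d) The least Hausdorff dimension of a permissible control set is exactly $m$. A blocking set meets every fiber of a coordinate projection onto $\mathbb R^m$, so its dimension is at least $m$. Conversely, the points with at least $k-m$ rational coordinates form a set of dimension $m$. It is blocking, because some $k-m$ coordinates form a local chart on any submanifold of codimension $m$. It is also contained in a $G_\delta$ set of the same dimension.

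The next example shows that "Borel" cannot be weakened to "Lebesgue measurable".

**Example 3.5.** Let $S\subset\mathbb R^3$ be a Bernstein set containing $0$, so that $S$ and its complement both meet every uncountable compact set. Then $U=S\cup\{u_2\ne0\}$ is $2$-blocking and has null complement. Minimize $x(0)$ subject to

$$\dot x=0,\qquad u_1-tx=0,\qquad u_2=0,\qquad u\in U.$$

If $x\ne0$, then off a null set $u$ is injective with values in $S$. By Lusin's theorem $S$ would contain an uncountable compact set, which is impossible. So the zero process is optimal, and it satisfies (H1), (H2), (H4) and (H5). But (ii) gives $q=0$ and $\dot p=0$, and then (v) gives $p=0$ and $\lambda=0$.

## 4. Proofs of main results

**Proof of Theorem 3.1.**

*Step 1:* We find $u^0\in\operatorname{cl}U$, $\varepsilon>0$, a $C^1$ map $h:\mathbb R^k\to\mathbb R^m$ with $h(u^0)=0$, and $c_j\to0$, such that $Dh$ has rank $m$ on $u^0+2\varepsilon\bar B$ and

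$$h(u)\ne c_j\quad\text{for all }j\text{ and all }u\in U\cap(u^0+2\varepsilon\bar B).\tag{4.1}$$

If $U$ is dense, take $u^0$ on a submanifold of codimension $m$ that misses $U$. Let $h$ define this submanifold near $u^0$, and put $c_j=0$.

Otherwise take $a\notin\operatorname{cl}U$ and a nearest point $u^0\in\operatorname{cl}U$. The function $h_1(u)=|u-a|^2-|u^0-a|^2$ is nonnegative on $U$. Complete it by affine functions to a map of rank $m$ near $u^0$, and put $c_j=(-1/j,0,\dots,0)$.

*Step 2:* Choose $u^j\in U\cap(u^0+\varepsilon B)$ converging to $u^0$. Then $d_j=h(u^j)-c_j$ is nonzero and tends to zero. Let $\chi$ be smooth, equal to $1$ near $0$, and zero outside $[-1,1]$. For $t\in(2^{-j},2^{1-j}]$ define

$$\bar u(t)=u^j,\qquad b(t,x,u)=h(u)-c_j-\chi\big(x/|d_j|^{1/2}\big)\,d_j.$$

Take $f=0$, $l=x(0)$, $C=\mathbb R^2$ and $\bar x=0$. Since $|b_{xx}|\le\|\chi''\|_\infty$ and $b_u=Dh$, hypotheses (H4) and (H5) hold.

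Any process within $\varepsilon$ of $(\bar x,\bar u)$ has a constant state. If this constant were nonzero, then $h(u(t))=c_j$ on the $j$th interval for large $j$, contrary to (4.1). Hence $(\bar x,\bar u)$ is a weak local minimizer.

As $\bar b_x=0$, the adjoint equation gives $\dot p=0$. Condition (v) gives $p(0)=\lambda$ and $p(1)=0$. This contradicts (i). $\square$

Theorem 3.2 will be reduced to an auxiliary system with the following data.

- $W(t)$ is a measurable, uniformly bounded multifunction with compact values containing $0$.
- $\phi(t,x,w)$ is measurable in $t$, and $\phi(t,0,0)=0$. The function $\phi(t,\cdot)$ is globally bounded by $\kappa(t)$ and $\kappa(t)$-Lipschitz, where $1\le\kappa\in L^1$.
- $\Omega$ is an $\mathcal L\times\mathcal B$ measurable set of triples $(t,x,w)$. Every section $\Omega(t,x)$ is a dense subset of $W(t)$.

An *$\Omega$-process* is a pair $(x,w)$ with $\dot x=\phi(t,x,w)$ and $w(t)\in\Omega(t,x(t))$ almost everywhere. The two cases of the theorem become:

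- (a′) $\phi(t,\cdot)$ is $C^1$;
- (b′) $\Omega=\bigcap_j\Omega_j$, where $\Omega_j$ is $\mathcal L\times\mathcal B$ measurable and its section $\Omega_j(t)$ is relatively open in $\mathbb R^n\times W(t)$.

Fix measurable selections $\omega_1=0,\omega_2,\dots$ of $W$ that are pointwise dense. For $\sigma\in\ell^1$ put

$$F(t,x,\sigma)=\sum_i\sigma_i\phi(t,x,\omega_i(t)),\qquad Q(t,x)=\operatorname{co}\phi(t,x,W(t)).$$

A *weight* is a measurable $\sigma(\cdot)$ with $\sigma_i(t)>0$ and $\sum_i\sigma_i(t)=1$. Its trajectories are the solutions of $\dot x=F(t,x,\sigma(t))$. By Lemma 2.3(i), their velocities lie in $\operatorname{ri}Q(t,x)$.

Let $Z$ be the complete affine space of pairs $z=(x_0,\sigma(\cdot))$, with $\sigma$ not necessarily positive, such that $\sum\sigma_i=1$ and the norm $|x_0|+\sup_i2^i\|\sigma_i\|_\infty$ is finite. Let $\mathcal A\subset Z$ be the open subset on which $2^i\sigma_i(t)$ has a positive lower bound.

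Write $x_z$ for the trajectory starting at $x_0$, $X_z$ for the fundamental matrix of its variational equation, and $\Phi(z)=(x_z(0),x_z(1))$. Under (a′), the derivative of $x_z(t)$ in a direction $(y,h)$ of $Z$ is

$$X_z(t)\Big[y+\int_0^tX_z(s)^{-1}F(s,x_z(s),h(s))\,ds\Big].\tag{4.2}$$

It depends continuously on $z$.

**Lemma 4.1.** *Assume (a′). Let $C$ be closed and $z^*\in\mathcal A\cap\Phi^{-1}(C)$. Suppose there are directions $\Delta_1,\dots,\Delta_N$ such that, at $z=z^*$,*

$$\text{no nonzero }\xi\in N_C(\Phi(z))\text{ is orthogonal to all }D\Phi(z)\Delta_i.\tag{4.3}$$

*Then $x_{z^*}$ is a uniform limit of states of $\Omega$-processes with endpoints in $C$.*

Taking $C=\{x_0\}\times\mathbb R^n$ shows in particular that, under (a′), $\Omega$-processes exist from every initial state.

**Proof.** We proceed in several steps.

*Step 1: We choose a generic trajectory and cover $[0,1]$ by suitable intervals.*

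For an open interval $J\subset(0,1)$, let $L_z(J)$ be the space of all integrals $\int X_z^{-1}F(t,x_z,h)\,dt$, where $(0,h)$ is a direction with $h=0$ outside $J$. Comparing orthogonal complements shows that $L_z(J)$ is the smallest subspace containing

$$X_z(t)^{-1}\big[\phi(t,x_z(t),\omega_i(t))-\phi(t,x_z(t),0)\big]\quad\text{for all }i\text{ and a.a. }t\in J.\tag{4.4}$$

The set $\mathcal N$ of points of $\mathcal A\cap\Phi^{-1}(C)$ satisfying (4.3) is relatively open in $\Phi^{-1}(C)$, so it is a Baire space. The function $z\mapsto\dim L_z(J)$ is lower semicontinuous and takes finitely many values. It is therefore locally constant on a dense open subset of $\mathcal N$.

Hence there is $z^0=(x_0,\sigma^0)\in\mathcal N$, arbitrarily near $z^*$, at which this function is locally constant on $\mathcal N$ for every $J$ with rational endpoints. Put $x^0=x_{z^0}$ and $L=L_{z^0}$. It suffices to approximate $x^0$ while keeping its endpoints.

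For rational $J$, let $A_J$ be the set of $t\in J$ such that $L(J')=L(J)$ for every open interval $J'$ with $t\in J'\subset J$. Minimizing $\dim L(J)$ over $J\ni t$ shows that the sets $A_J$ cover $(0,1)$.

Call $I=[t_0,t_1]$ *suitable* if, for some $J$, both endpoints belong to $A_J$ and are two-sided accumulation points of it. In any subset of $\mathbb R$, all but countably many points are two-sided accumulation points. Applying this twice, we see that all but countably many $t$ lie in arbitrarily short suitable intervals. By Vitali's theorem, countably many disjoint suitable intervals cover almost all of $[0,1]$.

It is now enough to find, on each suitable $I$, an $\Omega$-process whose state is arbitrarily near $x^0$ and equals $x^0$ at both ends of $I$. Indeed, the new velocities are bounded by $\kappa$ and have the same integral as $\dot x^0$ on each $I$, so the pieces join into an absolutely continuous arc.

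Fix $I$ and the corresponding $J$, and put $d=\dim L(J)$. If $d=0$, we regard $\mathbb R^d$ below as a point of measure one.

*Step 2: We construct invariant manifolds along $I$.*

Each component of $J\setminus I$ contains a point of $A_J$. So we can choose $h^-_1,\dots,h^-_d$ supported in the left component and $h^+_1,\dots,h^+_d$ supported in the right one, each family giving a basis of $L(J)$. Consider

$$z(\alpha,\beta,\gamma)=z^0+\sum\alpha_i(0,h_i^-)+\sum\beta_i(0,h_i^+)+\sum\gamma_i\Delta_i,$$

and regard $\Phi$ as a $C^1$ function of $(\alpha,\beta,\gamma)$ near zero. The columns of $\Phi_\beta$ are independent, so $G=-(\Phi_\beta^T\Phi_\beta)^{-1}\Phi_\beta^T\Phi_\alpha$ is continuous.

At points where $\Phi\in C$, all columns of $\Phi_\alpha$ and $\Phi_\beta$ lie in $\{0\}\times X_z(1)L_z(J)$, which has dimension $d$. Thus $\Phi_\alpha+\Phi_\beta G=0$ there. By (4.3) and Proposition 2.2, for each fixed $a\in\mathbb R^d$ the field $(a,Ga,0)$ is tangent to $\Phi^{-1}(C)$. Follow it from zero for unit time, using Nagumo's theorem. We conclude that for every small $\alpha$ there is $\beta=O(|\alpha|)$ with $z(\alpha,\beta,0)\in\mathcal N$.

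Let $y(t,\alpha)$, $t\in I$, be the corresponding trajectory. It does not depend on $\beta$, and on $I$ it is a trajectory of $\sigma^0$. For a small open ball $D$ about zero, the maps $y(t,\cdot)$ are uniformly bi-Lipschitz $C^1$ embeddings of $\bar D$. Put $S_t=y(t,D)$.

By (4.2) and the equality of dimensions, the range of $y_\alpha(t,\alpha)$ is $X_z(t)L_z(J)$. Apply (4.4) to a countable dense set of $\alpha$ and use continuity. For almost all $t\in I$, all $\alpha$ and all weights $\sigma$, we obtain

$$F(t,y(t,\alpha),\sigma(t)-\sigma^0(t))\in\operatorname{range}y_\alpha(t,\alpha).$$

Consequently, any solution of the Carathéodory equation

$$\dot\alpha=(y_\alpha^Ty_\alpha)^{-1}y_\alpha^T\,F(t,y(t,\alpha),\sigma-\sigma^0)$$

gives a trajectory $y(t,\alpha(t))$ of $\sigma$. Such solutions exist in both time directions until they reach $\partial D$.

Choose $\varepsilon_0>0$ with $|y(t,\alpha)-x^0(t)|\ge\varepsilon_0$ on $I\times\partial D$, and call $\{|x-x^0(t)|<\varepsilon_0\}$ *the tube*. By uniqueness of trajectories, a trajectory of a weight that stays in the tube and meets $S_t$ at one time lies on $S_t$ throughout. We describe such trajectories by their coordinates $\alpha(t)$.

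We also need to connect to the ends of $I$. Let $t_0<s<t_1$. Some interval $(t',s)$ with $t'>t_0$ contains a point of $A_J$. Perturb $\sigma^0$ on it in $d$ directions giving a basis of $L(J)$. The resulting state at time $s$ is a $C^1$ map of rank $d$ into $S_s$. The inverse function theorem gives the following property.

> (C) Every point of $S_s$ sufficiently near $x^0(s)$ is reached from $x^0(t_0)$ using a weight equal to $\sigma^0$ near $t_0$. The trajectory tends uniformly to $x^0$ as the point tends to $x^0(s)$. The same holds backwards from $t_1$.

*Step 3: We choose Lusin sets and show that trajectories can be kept in them.*

Choose measurable functions $\psi_j(t,\alpha)\in\Omega(t,y(t,\alpha))$ on $I\times D$ whose values are dense in $W(t)$. Put

$$e_j(t,\alpha)=\phi(t,y(t,\alpha),\psi_j(t,\alpha)).$$

By Lusin's theorem, almost all of $I\times D$ is covered by countably many disjoint compact sets $K_\iota$, on each of which all $\psi_j$ are continuous and $\dim Q(t,y(t,\alpha))$ is constant.

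Call $(t,\alpha)$ *good, of index $\iota$*, if $\alpha$ belongs to the section $K_\iota(t)$ and is a Lebesgue density point of it. The good points form a Borel set of full measure.

*Claim.* Let $x=y(\cdot,\alpha(\cdot))$ be a trajectory in the tube on $[s_0,s_1]\subset I$. Let $\sigma^\nu$ be weights whose trajectories from $x(s_0)$ converge uniformly to $x$. Then, along a subsequence, $\sigma^\nu$ has a trajectory $x^\nu=y(\cdot,\alpha^\nu(\cdot))$ such that:

- $x^\nu\to x$ uniformly;
- $(t,\alpha^\nu(t))$ is good for almost all $t$;
- for almost every $t$ at which $(t,\alpha(t))$ is good, the two indices agree for large $\nu$.

To prove this, let $\delta_\nu\to0$ be positive bounds for the uniform errors. For $c\in\alpha(s_0)+\delta_\nu B$ and large $\nu$, the trajectory of $\sigma^\nu$ from $y(s_0,c)$ stays in the tube. Denote its coordinates by $\alpha^\nu(t,c)$.

Gronwall's inequality, applied in both time directions, gives $\Lambda$ independent of $\nu$ and $t$ such that $\alpha^\nu(t,\cdot)$ is $\Lambda$-bi-Lipschitz with values in $\alpha(t)+\Lambda\delta_\nu B$. Bi-Lipschitz maps preserve null sets. By Fubini's theorem, almost every $c$ therefore gives a trajectory that is good at almost all times.

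If $(t,\alpha(t))$ is good of index $\iota$, the proportion of points $c$ with $\alpha^\nu(t,c)\notin K_\iota(t)$ is at most

$$\Lambda^{2d}\,\frac{\operatorname{meas}\big((\alpha(t)+\Lambda\delta_\nu B)\setminus K_\iota(t)\big)}{\operatorname{meas}(\Lambda\delta_\nu B)}.$$

This tends to zero. Integrating the proportions in $t$, we can choose $c=c_\nu$ so that the trajectory is good almost everywhere and the index changes on a set of times of measure tending to zero. Pass to a subsequence for which these measures are summable. The claim follows.

*Step 4: We move the velocity towards admissible values.*

A *bridge* is a trajectory of a weight on $I$ that stays in the tube and coincides with $(x^0,\sigma^0)$ near both ends. For $0<\tau\le1$, we say that a trajectory has *label $(\iota,j)$ of precision $\tau$* at $t$ if $(t,\alpha(t))$ is good of index $\iota$ and

$$\dot x(t)\in(1-\tau)e_j(t,\alpha(t))+\tau\operatorname{ri}Q(t,x(t)).\tag{4.5}$$

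This relation is stable within $K_\iota$. Precisely, suppose that $\alpha^\nu\to\alpha(t)$ in $K_\iota(t)$ and that $a^\nu\in Q(t,y(t,\alpha^\nu))$ converges to a point of the right side of (4.5). The vector $[a^\nu-(1-\tau)e_j(t,\alpha^\nu)]/\tau$ lies in $\operatorname{aff}Q(t,y(t,\alpha^\nu))$. By the choice of $K_\iota$ and Lemma 2.3(ii), for large $\nu$,

$$a^\nu\in(1-\tau)e_j(t,\alpha^\nu)+\tau\operatorname{ri}Q(t,y(t,\alpha^\nu)).\tag{4.6}$$

Let $x$ be a bridge with measurable labels $(\iota(t),j(t))$ of precision $\tau$ on a measurable set $T\subset I$, and let $0<\tau'<1$. We construct a bridge $x'$ with measurable labels of precision $\tau'$ on a set $T'$, such that

$$
\begin{gathered}
\|x'-x\|_\infty<\tau',\qquad\operatorname{meas}(I\setminus T')<\tau',\\
\operatorname{meas}\{t\in T\cap T':\text{the labels differ}\}<\tau+\tau'.
\end{gathered}\tag{4.7}
$$

Choose $[s_0,s_1]\subset(t_0,t_1)$ so that its complement in $I$ has measure less than $\tau'/4$ and the bridge coincides there with $(x^0,\sigma^0)$. We work on $[s_0,s_1]$.

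First apply the claim with every $\sigma^\nu$ equal to the weight of $x$. By (4.6), we obtain a trajectory $\tilde x=y(\cdot,\tilde\alpha(\cdot))$, arbitrarily near $x$, that is good almost everywhere. It retains the old labels on a set $\tilde T\subset T\cap[s_0,s_1]$ that omits measure less than $\tau'/4$.

By Lemma 2.3(i) and (4.5), there are measurable $\theta_j\ge0$ with sum one such that

$$\dot{\tilde x}(t)=\sum_j\theta_j(t)e_j(t,\tilde\alpha(t)),\qquad\theta_{j(t)}(t)\ge1-\tau\quad\text{on }\tilde T.$$

The same lemma gives weights $\sigma^{(j)}$ with

$$F(t,\tilde x(t),\sigma^{(j)}(t))=(1-\tau')e_j(t,\tilde\alpha(t))+\tau'\dot{\tilde x}(t),$$

since the right side lies in $\operatorname{ri}Q(t,\tilde x(t))$. The $\theta$-average of these velocities is $\dot{\tilde x}$. Chatter among the weights $\sigma^{(j)}$, with switching functions $j_\nu$, and apply the claim again. We obtain trajectories $x^\nu\to\tilde x$.

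For each fixed $j$ and almost every $t$, (4.6) holds for large $\nu$ with precision $\tau'$ and $a^\nu=F(t,x^\nu(t),\sigma^{(j)}(t))$. Moreover, by (2.1), $\lim_\nu\operatorname{meas}\{j_\nu>j\}$ tends to zero as $j\to\infty$. So, outside a set of measure tending to zero, $x^\nu$ has a label of precision $\tau'$ consisting of the index of $\tilde x$ and $j_\nu(t)$. Again by (2.1),

$$\operatorname{meas}\{t\in\tilde T:j_\nu(t)\ne j(t)\}\to\int_{\tilde T}(1-\theta_{j(t)}(t))\,dt\le\tau.$$

Take $\tilde x$ near $x$ and $\nu$ large, and extend $x^\nu$ to a bridge by (C). This gives (4.7).

*Step 5: We pass to the limit.*

Start with $x^0$ and $T=\emptyset$. Repeat Step 4 with precisions $2^{-\nu}\delta$, where $\delta>0$ is as small as we wish. The resulting bridges $x^\nu$ converge uniformly to an arc $x$ with the endpoints of $x^0|_I$ and with $\|x-x^0\|_\infty\le\delta$.

By (4.7) and the Borel–Cantelli lemma, at almost every $t$ the label $(\iota,j)$ is eventually defined and constant. Since $K_\iota$ is compact, $x(t)=y(t,\alpha(t))$ with $(t,\alpha(t))\in K_\iota$. Continuity on $K_\iota$ and (4.5) give $\dot x^\nu(t)\to e_j(t,\alpha(t))$.

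By dominated convergence, $x$ is the state of an $\Omega$-process with the measurable control $w(t)=\psi_{j(t)}(t,\alpha(t))$. $\square$

**Proposition 4.2.** *Assume (a′) or (b′). Let $C$ be closed and contain $0$, and let $l$ be Lipschitz near $0$ with $l(0)=0$. Suppose that, for some $\rho>0$, no $\Omega$-process with $\|x\|_\infty<\rho$ and endpoints in $C$ has negative cost. Then there are $\lambda\ge0$ and $p\in W^{1,1}$, not both zero, and $\zeta\in L^1$ such that, almost everywhere,*

$$
\begin{gathered}
(-\dot p,\zeta)\in\operatorname{co}\partial_{x,w}\langle p,\phi(t,0,0)\rangle,\qquad\zeta\in\operatorname{co}N_{W(t)}(0),\\
(p(0),-p(1))\in N_C(0)+\lambda\partial l(0).
\end{gathered}\tag{4.8}
$$

**Proof.** Reduce $\rho$ so that $l$ is Lipschitz on $\rho B\times\rho B$, and suppose that no such multipliers exist.

*Case (a′).* Let $\bar z=(0,(1,0,0,\dots))$, whose trajectory is zero. For $\xi=(\xi_0,\xi_1)$, let $p$ solve $-\dot p=\phi_x(t,0,0)^Tp$ with $p(1)=-\xi_1$. For $z=(x_0,\sigma)$, formula (4.2) gives

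$$\langle\xi,D\Phi(\bar z)(z-\bar z)\rangle=\langle\xi_0-p(0),x_0\rangle-\int_0^1\langle p,F(t,0,\sigma)\rangle\,dt.\tag{4.9}$$

If this is nonnegative on $\mathcal A$, it is nonnegative on its closure. Then $p(0)=\xi_0$, and $w=0$ maximizes $\langle p(t),\phi(t,0,w)\rangle$ on $W(t)$ for almost all $t$. In that case $\phi_w(t,0,0)^Tp\in N_{W(t)}(0)$.

Since (4.8) has no solution, (4.9) takes a negative value on $\mathcal A$ for each element of the compact set

$$\{(\lambda,\xi):\lambda\ge0,\ \xi\in N_C(0)+\lambda\partial l(0),\ \lambda+|\xi|=1\}.$$

Finitely many points $z_1,\dots,z_N\in\mathcal A$ suffice for this. Put $\Delta_i=z_i-\bar z$, and apply Proposition 2.2 to $\theta\mapsto\Phi(\bar z+\sum\theta_i\Delta_i)$ on the nonnegative orthant. It shows that $\theta=0$ is not a local minimizer of the cost under the endpoint constraint.

So there are arbitrarily small $\theta\ge0$ for which $z^*=\bar z+\sum\theta_i\Delta_i$ has endpoints in $C$ and negative cost. Since $\theta\ne0$, we have $z^*\in\mathcal A$. Since $N_C$ has closed graph, (4.3) holds for small $\theta$. Lemma 4.1 now contradicts the hypothesis.

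*Case (b′), Step 1: An error bound.* Let $Z'$ be the complete metric space of pairs $z=(x_0,w)$, with $w$ a measurable selection of $W$, under the norm $\|z\|=|x_0|+\int\kappa|w|$. Put

$$\hat\phi(t,x)=\sum_i2^{-i}\phi(t,x,\omega_i(t))\in\operatorname{ri}Q(t,x).$$

For $0\le\delta\le1$, let $\Phi^\delta(z)$ be the endpoints of the solution of

$$\dot x=(1-\delta)\phi(t,x,w)+\delta\hat\phi(t,x),\qquad x(0)=x_0.$$

These maps are uniformly Lipschitz, also for unconstrained $w$, and $|\Phi^\delta-\Phi^0|=O(\delta)$. We claim that there are $M_0,\delta_0>0$ such that, whenever $\delta\le\delta_0$ and $z\in Z'$ has $\|z\|\le\delta_0$, some $z'\in Z'$ satisfies

$$\Phi^\delta(z')\in C,\qquad\|z'-z\|\le M_0\,d_C(\Phi^\delta(z)).\tag{4.10}$$

Otherwise (4.10) fails with $M_0=\nu$ for some $\delta_\nu\to0$ and $z_\nu\to0$. The numbers $a_\nu=d_C(\Phi^{\delta_\nu}(z_\nu))$ are positive and tend to zero. Put $M_\nu=\min\{\nu,a_\nu^{-1/2}\}$. Ekeland's principle gives $z'_\nu$, within $M_\nu a_\nu$ of $z_\nu$, that minimizes

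$$d_C(\Phi^{\delta_\nu}(z))+M_\nu^{-1}\|z-z'_\nu\|\quad\text{over }Z'.$$

Thus $z'_\nu\to0$ and $\Phi^{\delta_\nu}(z'_\nu)\notin C$.

By the uniform Lipschitz bound, the constraint $w\in W(t)$ can be replaced by the exact penalty $c\int\kappa\,d_{W(t)}(w)$, with $c$ independent of $\nu$. Write the integral terms as an additional state and apply Proposition 2.1. The final state is free, so we may take $\lambda=1$. Along the process $(x_\nu,w_\nu)$ of $z'_\nu$, the sum rule gives

$$
\begin{gathered}
(-\dot p_\nu,\zeta_\nu)\in\operatorname{co}\partial_{x,w}\langle p_\nu,\phi(t,x_\nu,w_\nu)\rangle+o(1)\kappa\bar B,\qquad
\zeta_\nu\in c\kappa\operatorname{co}\partial d_{W(t)}(w_\nu),\\
(p_\nu(0),-p_\nu(1))\in\partial d_C(x_\nu(0),x_\nu(1))+o(1)\bar B.
\end{gathered}
$$

Along a subsequence, $w_\nu\to0$ almost everywhere, $p_\nu$ converges uniformly, and $(\dot p_\nu,\zeta_\nu)$ converges weakly in $L^1$. The inclusions pass to the limit by Mazur's lemma and upper semicontinuity. Limiting subgradients of $d_C$ outside $C$ have norm one, so the limit $p$ is nonzero. Since $\partial d_A\subset N_A$ at points of $A$, we obtain (4.8) with $\lambda=0$. This contradiction proves (4.10).

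*Case (b′), Step 2: A category argument.* Let $\mathcal N$ consist of those $z\in Z'$ with $\|z\|<\delta_0$, $\Phi^0(z)\in C$, $\|x\|_\infty<\rho$ and negative cost. It is relatively open in a closed subset of $Z'$, hence a Baire space. It is nonempty, since otherwise Proposition 2.1 would give (4.8). By Fatou's lemma the functions

$$\mu_j(z)=\operatorname{meas}\{t:(x(t),w(t))\notin\Omega_j(t)\}$$

are upper semicontinuous. We show that the open sets $\{\mu_j<1/i\}$ are dense in $\mathcal N$. A point in their intersection is then an $\Omega$-process that contradicts the hypothesis.

Given $z\in\mathcal N$ and a small $\delta>0$, use (4.10) to find $z'$ with $\Phi^\delta(z')\in C$ and $\|z'-z\|=O(\delta)$. Let $(x',w')$ be its process. For $\psi_0\in\Omega(t,x'(t))$ sufficiently near $w'(t)$,

$$\dot x'(t)\in(1-\delta)\phi(t,x'(t),\psi_0)+\delta\operatorname{ri}Q(t,x'(t)).$$

By Lemma 2.3(i) and Carathéodory's theorem, we can therefore choose measurable $\psi_0,\dots,\psi_{n+1}\in\Omega(t,x'(t))$ and convex coefficients $\theta_i$ such that

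$$\dot x'=\sum_i\theta_i\phi(t,x',\psi_i),\qquad\theta_0=1-\delta,\qquad|\psi_0-w'|\le\delta.$$

Chattering gives points $z^\nu=(x'(0),w^\nu)$, eventually within $O(\delta)$ of $z$, whose trajectories for the dynamics $\phi$ converge to $x'$. Apply (4.10) to $\Phi^0$. For small $\delta$ and large $\nu$ it yields $\tilde z^\nu\in\mathcal N$ with $\|\tilde z^\nu-z^\nu\|\to0$.

Along a subsequence, for almost all $t$, the pair $(\tilde x^\nu(t),\tilde w^\nu(t))$ approaches the finite set $\{(x'(t),\psi_i(t))\}_i$. This set lies in the relatively open set $\Omega_j(t)$. Hence $\mu_j(\tilde z^\nu)\to0$, which proves density. $\square$

**Proof of Theorem 3.2.** By translation, assume that $\bar x,\bar u,\bar v,\bar f$ and the optimal cost vanish. Reduce $\varepsilon$ so that the process is optimal in $T_\varepsilon$. Exceptional null sets of times are disregarded. Write $w=(u,v)$.

*Step 1: We eliminate the mixed constraints*, by a variant of the implicit function argument in [1].

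By (H4) and (H5), the right inverse $R=\Upsilon^T(\Upsilon\Upsilon^T)^{-1}$ is essentially bounded. Let $R_1$ consist of its first $k$ rows and $R_2$ of the others. Define

$$
\Xi(t,x,w,\mu)=\begin{pmatrix}b(t,x,u+R_1\mu,v)-b(t,0,w)\\ g(t,x,u+R_1\mu,v)-\big(\mathrm{Id}+\operatorname{diag}(R_2\mu)\big)g(t,0,w)\end{pmatrix}.
$$

We have $\Xi(t,0,w,0)=0$ and $\Xi_\mu(t,0,0,0)=\Upsilon R=\mathrm{Id}$. By (H4), $|\Xi_\mu-\mathrm{Id}|\le\frac12$ on a neighborhood of zero independent of $t$.

Apply the contraction principle to $\mu\mapsto\mu-\Xi$. For some $\rho>0$, it gives a zero $\mu(t,x,w)=O(|x|)$ for $|x|,|w|<2\rho$. This function is measurable in $t$ and $C^1$ in $(x,w)$, with uniformly bounded derivative. Put $\pi=u+R_1\mu$. Then

$$\pi(t,0,w)=u,\qquad\pi_x(t,0,0)=-R_1\begin{pmatrix}\bar b_x\\ \bar g_x\end{pmatrix}.\tag{4.11}$$

Along this zero, $\Xi_u\to0$ uniformly as $x\to0$. After reducing $\rho$, we may therefore assume that $|\pi_u-\mathrm{Id}|\le\frac12$, $|R_2\mu|<1$ and $(x,\pi,v)\in T_\varepsilon(t)$. In particular, if $(0,w)$ satisfies the mixed constraints, so does $(x,\pi(t,x,w),v)$.

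*Step 2: We apply Proposition 4.2.* Let $W(t)$ be the closure of

$$W^\circ(t)=\{w:\ |w|<\rho,\ v\in V(t),\ b(t,0,w)=0,\ g_i(t,0,w)<0\text{ for all }i\}.$$

It is measurable, because $W^\circ$ has a measurable graph.

Since $\Xi_\mu(t,0,w,0)$ is invertible, the $u$-gradients of $b$ and of the active components of $g$ are independent. Hence, within $\rho B$, the set $W(t)$ consists exactly of the $w$ with $v\in V(t)$, $b(t,0,w)=0$ and $g(t,0,w)\le0$. In particular $0\in W(t)$.

Put $\phi(t,x,w)=\chi(x,w)f(t,x,\pi(t,x,w),v)$. Here $\chi$ is a smooth cutoff, equal to one for $|x|,|w|\le\rho$ and compactly supported in $\{|x|,|w|<2\rho\}$. Define

$$\Omega(t,x)=\{w\in W(t):\pi(t,x,w)\in U(t)\}\quad\text{for }|x|\le\rho,$$

and $\Omega(t,x)=W(t)$ otherwise.

To check density, fix $t$, $|x|\le\rho$ and $v$. The $u$-section of $W^\circ(t)$ is a $C^1$ submanifold of codimension $m$. The local diffeomorphism $u\mapsto\pi$ maps every small nonempty open piece of it onto another such submanifold, which meets $U(t)$. Thus $\Omega(t,x)$ is dense in $W(t)$.

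Condition (a) gives (a′). Condition (b) gives (b′), with $\Omega_j$ defined from $U_j$ in the same way. Every $\Omega$-process with $\|x\|_\infty<\rho$ and endpoints in $C$ yields a process of (P) in $T_\varepsilon$ with the same cost. Proposition 4.2 therefore provides $\lambda,p,\zeta$ satisfying (4.8), and hence (i) and (v).

*Step 3: We recover $q$, $r$ and $\eta$.* By the chain rule [16, Theorem 2.3.10] and (4.11), there is $\xi=(\xi_x,\xi_u,\xi_v)\in\operatorname{co}\partial_{x,u,v}\langle p,f(t,0,0,0)\rangle$ with

$$-\dot p=\xi_x+\pi_x^T\xi_u,\qquad\zeta=(\xi_u,\xi_v).$$

These relations determine $\xi$, so it is measurable. Applying Proposition 2.2 to $W(t)$ and taking convex hulls, we get

$$\zeta=(0,\eta)-\bar b_w^Tq-\bar g_w^Tr,$$

with $\eta$ and $r$ satisfying (iii) and (iv). It follows that $\Upsilon^T(q,r)=(-\xi_u,0)$, and so $(q,r)=-R_1^T\xi_u$. This proves the stated bound and the integrability of $q$, $r$ and $\eta$.

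Finally, (4.11) gives $\pi_x^T\xi_u=\bar b_x^Tq+\bar g_x^Tr$. Hence

$$(-\dot p,0,\eta)=\xi+\nabla\bar b^{\,T}q+\nabla\bar g^{\,T}r,$$

which is (ii). $\square$
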